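\documentclass{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\pf}{\noindent\textit{Proof}: }
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE \bf When Does Indistinguishability Imply Privacy?\\
Secret Weights in Average Consensus and the Exact Leakage of Algebraic Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State decomposition and related consensus schemes protect initial values with
secret coupling weights. Their privacy is proved by indistinguishability: another
initial value would give the same observations under other weights. This argument
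does not say whether any way of drawing the weights keeps an adversary from
guessing correctly. We settle this question for two classes of mechanisms,
assuming exact real arithmetic and keys drawn independently of the data. First,
the argument is sound for every linear protocol with finitely many secret weights,
each multiplying a single scalar signal. On any compact set of nondegenerate
inputs, independent weights bring the views of indistinguishable inputs
arbitrarily close in total variation. This covers state decomposition. Second,
when data are masked by a secret element of a Zariski-connected real linear
algebraic group, the worst-case leakage that no key distribution can remove is
exactly $\log m$ bits. Here $m$ counts the open orbits of a minimal parabolic
subgroup, and $m=\infty$ if their union is not dense. In the latter case there are
arbitrarily long lists of indistinguishable inputs on which one decoder, for
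\emph{every} key, recovers all but a bounded number of entries. This already
happens in average consensus when the coordinates of vector states share their
secret weights, and we find the optimal differential privacy level of that
protocol on data with bounded singular values.
\end{abstract}

\section{Introduction}

Average consensus lets a network compute the mean of its members' values through
local exchanges, and it serves as a subroutine in distributed estimation,
optimization and control \cite{OFM}. The exchanged states expose the initial
values, so considerable effort has gone into protecting them.

One line of work adds noise. Differentially private consensus has a statistical
guarantee but loses accuracy \cite{HMD,NTC}. Correlated noise keeps the average
exact \cite{MM}, and the leakage of additive masks is well understood
\cite{GKC,LGHC}.

A second line hides the data in the dynamics. In Wang's state decomposition
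\cite{Wang}, each node splits its state into a visible and a hidden part, and the
first step uses secret weights that may be any real numbers. The privacy proof
changes an initial value and exhibits other weights that reproduce all
observations. We call this an \emph{indistinguishability argument}. It has since
been used for directed networks and decentralized optimization \cite{GW,GWN}. In
cloud-based control it takes a geometric form: the data are masked by a secret
element of a transformation group, and privacy is measured by the size of the
orbit \cite{ST}.

Such an argument shows that no candidate can be ruled out. It does not show that
no candidate can be singled out as very likely. One might hope that drawing the
secrets from a wide enough distribution closes the gap. The statistical analyses
that we know treat a particular problem or key distribution. Laud and Pankova
\cite{LP} give negative results on masking linear programs. Gaussian keys are
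analyzed in \cite{BBM,PBTB}. For Wishart keys, Hu et al.\ \cite{HDSS} prove
differential privacy for vector data and show that it fails for matrix data,
where the supports of the views need not overlap. These results do not determine
what the \emph{best} key distribution achieves when the supports coincide.

In this paper we determine this for two classes of mechanisms, with keys
independent of the data. If a linear protocol has finitely many secret weights and
each multiplies one scalar signal, then indistinguishability of nondegenerate
inputs can always be upgraded to statistical privacy (Theorem~\ref{th:single}). If
the key ranges over a Zariski-connected real linear algebraic group, then the
unavoidable leakage is the logarithm of an integer, or infinite, and is found by
counting orbits (Theorem~\ref{th:group}). Every integer occurs. The lower bound
comes from a decoder that works for each individual key, so no choice of
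distribution defeats it. We then show that ordinary consensus with secret weights
and vector states can pass the indistinguishability test and still have infinite
leakage (Theorem~\ref{th:vector}).

Our tools are classical. Averaging over an amenable group is the Hunt--Stein
method, whose failure for the general linear group goes back to Stein; see
\cite{BM}. The contraction of flags is from Furstenberg's boundary theory
\cite{Fur}. Zero leakage is closely related to the Liouville property of a group
action \cite{JZ,SchT}, and the role of the parabolic subgroup in that case is
suggested by the Poisson formula of \cite{Fur}. For reductive groups, spaces with
an open parabolic orbit are called real spherical \cite{KO}. To our knowledge, the
exact leakage formula, the decoder valid for every key, and the two consensus
theorems are new.

\section{Background}

\subsection{Average Consensus}

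Consider $M\ge2$ nodes on a connected undirected graph, with neighbor sets $N_i$
and initial values $x_i=x_i[0]$. The consensus iteration is
\begin{equation}\label{eq:cons}
x_i[k+1]=x_i[k]+\tau\sum_{j\in N_i}a_{ij}[k]\,(x_j[k]-x_i[k]),
\end{equation}
where $a_{ij}[k]=a_{ji}[k]$ and $\tau>0$ is a small step size. The average is
conserved for arbitrary real weights. The states converge to it if the weights
eventually lie in $[\eta,1)$ for some $\eta>0$.

State decomposition \cite{Wang} gives node $i$ the sub-states $x_i^\alpha[0]=u_i$
and $x_i^\beta[0]=2x_i-u_i$. It runs (\ref{eq:cons}) with $x_i^\alpha$ in place of
$x_i$, and with $x_i^\beta$ attached only to $x_i^\alpha$ by a weight
$a_{i,\alpha\beta}[k]$. The numbers $u_i$ and the weights at $k=0$ are arbitrary
reals.

\subsection{Attack Model}

The adversary may control honest-but-curious nodes and may eavesdrop on links. It
knows the protocol and the distribution of the secrets, and has unlimited
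computing power. We write its \emph{view} as $F(x,\theta)$, where $x$ is the input
and the \emph{key} $\theta\in\Theta$ collects the secret parameters. All
arithmetic is exact.

\begin{assumption}\label{as:key}
The key is drawn independently of $x$, from a distribution $\mu$ chosen by the
designer.
\end{assumption}

\begin{definition}
Inputs $x,x'$ are \emph{indistinguishable} if $F(x,\Theta)=F(x',\Theta)$. A
\emph{list} is a finite set of pairwise indistinguishable inputs.
\end{definition}

\begin{definition}
The leakage of a list $S$ is
\[
\mathcal L(S)=\inf_\mu\ \max_{\text{priors on }S} I\big(x;F(x,\theta)\big).
\]
The \emph{inherent leakage} $\mathcal L(\mathcal X)$ of an indistinguishability
class $\mathcal X$ is the supremum of $\mathcal L(S)$ over lists
$S\subseteq\mathcal X$.
\end{definition}

The designer may thus tailor $\mu$ to the list. Information is measured in bits,
$h$ is the binary entropy, and $\|\cdot\|\in[0,1]$ denotes total variation
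distance. If the view laws of two mechanisms are within $\delta\le1/2$ for each
$x\in S$, their mutual informations differ by at most
\begin{equation}\label{eq:cont}
\delta\log|S|+h(\delta).
\end{equation}
To see this, couple the two views and condition on whether they agree.

\begin{remark}
A list $\{x,x'\}$ of two inputs never leaks. Choose keys $\theta_1,\dots,\theta_n$
with $F(x',\theta_{i+1})=F(x,\theta_i)$, and use one of them at random. The two
view laws are within $1/n$. A failure of the indistinguishability argument
therefore cannot be found by examining one pair at a time. Section~\ref{sec:ex}
gives a failure with three inputs.
\end{remark}

\section{Privacy Analysis}

\subsection{Single-Use Weights}

A \emph{single-use protocol} has input $x\in\R^n$ and secret weights
$a_1,\dots,a_r\in\R$. It forms signals and products
\[
s_i=\ell_i(x,p_1,\dots,p_{i-1}),\qquad p_i=a_is_i,
\]
where the $\ell_i$ are public affine functions, none identically zero. A product
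may be used any number of times afterwards. Additive noise is the case $s_i=1$.

The adversary sees finitely or countably many public affine functions of $(x,p)$.
Finitely many of them determine the rest, so we write them as $Ax+Bp+c$. It may
also see a weight $a_i$, provided that it sees $s_i$ and $p_i$. We call $x$
\emph{regular} if no $\ell_i(x,\cdot)$ vanishes identically. The other inputs lie
in finitely many hyperplanes.

\begin{theorem}\label{th:single}
Fix a single-use protocol, finitely many such adversaries, a compact set $S$ of
regular inputs, and $\delta>0$. There is a key distribution with independent
weights such that, for each adversary and all $x,x'\in S$:
\begin{enumerate}
\item if $A(x-x')\notin\operatorname{Im}B$, no keys give $x$ and $x'$ a common
view;
\item if $A(x-x')\in\operatorname{Im}B$, their view laws are within $\delta$.
\end{enumerate}
In particular, every list of regular inputs has zero leakage.
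\end{theorem}

\pf The first assertion holds because $Ax+Bp=Ax'+Bp'$ gives $A(x-x')=B(p'-p)$.

Let $a_i$ have a uniformly random sign, and let $\ln|a_i|$ be uniform on
$[R_i,2R_i]$. Let $q$ be a vector with the same law as $a$. We choose the $R_i$ so
that $p$ is close in law to $q$ and the law of $q$ is almost invariant under
bounded shifts.

In the second case, put $\Delta=B^+A(x-x')$, where $B^+$ is the pseudoinverse. Then
\begin{equation}\label{eq:shift}
Ax+Bq=Ax'+B(q+\Delta).
\end{equation}
Moreover $\max_i|\Delta_i|\le C$, with $C$ depending only on $S$ and the
adversaries. The density of $q_i$ has total variation $2e^{-R_i}/R_i$ as a
function on $\R$. Hence the laws of $q$ and $q+\Delta$ are within
$\sum_iCe^{-R_i}/R_i$. This is at most $\delta/3$ once all $R_i$ exceed some $R_0$.

For $s\ne0$, the laws of $a_is$ and $a_i$ are within $\big|\ln|s|\big|/R_i$.
Replacing $p_1,p_2,\dots$ by $q_1,q_2,\dots$ one at a time shows that the laws of
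$p$ and $q$ are within
\begin{equation}\label{eq:hybrid}
\sum_{i=1}^r\mathbb E\min\Big\{1,\
\frac{\big|\ln|\ell_i(x,q_1,\dots,q_{i-1})|\big|}{R_i}\Big\}.
\end{equation}
Suppose that $R_1,\dots,R_{i-1}$ are fixed. If $\ell_i$ involves no product, then
$|\ell_i|$ is bounded above and away from zero on $S$, by regularity and
compactness. Otherwise $\ell_i(x,q_1,\dots,q_{i-1})$ is bounded and has a bounded
density, both uniformly in $x\in S$. In either case the $i$th term of
(\ref{eq:hybrid}) tends to zero uniformly on $S$ as $R_i\to\infty$. Choose
$R_i>R_0$ successively so that the sum is at most $\delta/3$.

Using this bound at $x$ and at $x'$, together with (\ref{eq:shift}), shows that the
laws of $Ax+Bp+c$ under the two inputs are within $\delta$. By induction on $i$,
the vector $(p_1,\dots,p_i)$ has a density and $s_i\neq0$ almost surely. An
observed weight is therefore the function $p_i/s_i$ of the other observations,
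and it does not increase the distance. The last assertion follows from
(\ref{eq:cont}). \done

For state decomposition, let the \emph{hidden graph} consist of the honest nodes
and those edges between them whose weight at $k=0$ is unknown to the adversary.
The weights for $k\ge1$ may be public.

\begin{corollary}\label{cor:sd}
For every compact $S\subset\R^M$ and $\delta>0$, the $u_i$ and the weights at $k=0$
can be drawn independently so that the following holds for every coalition and
every set of exposed edges. If $x,x'\in S$ agree on the coalition and have equal
sums on each component of the hidden graph, their view laws are within $\delta$.
\end{corollary}

\pf The products are $u_i$, $p_{ij}=-p_{ji}=\tau a_{ij}[0](u_j-u_i)$ and
$p_i=2\tau a_{i,\alpha\beta}[0](x_i-u_i)$. Every input is regular, and
\[
x_i^\alpha[1]=u_i+p_i+\sum_{j\in N_i}p_{ij},\qquad x_i^\beta[1]=2x_i-u_i-p_i .
\]
Give the adversary all $u_i$, all sub-states at $k=1$, the coalition's inputs and
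products, and the products on edges outside the hidden graph, together with the
corresponding weights. These and the later weights determine its view. To
compensate for the change from $x$ to $x'$, add $2(x_i'-x_i)$ to $p_i$. Then add to
the $p_{ij}$ a flow on the hidden graph with net value $-2(x_i'-x_i)$ at node $i$.
Such a flow exists because the component sums agree. No observed affine function
changes, so the second case of Theorem~\ref{th:single} applies. \done

\begin{remark}
The weights in Theorem~\ref{th:single} are very large, and we make no claim of
efficiency. For state decomposition one can instead take
$a_{i,\alpha\beta}[0]=1/\tau$, which reduces the scheme to additive edge masks as
in \cite{GKC}. The value of the theorem is that it applies to all single-use
protocols at once.
\end{remark}

\subsection{Secret Transformations}

We now let the same secret act on many signals.

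\begin{assumption}\label{as:group}
The key space $G$ is an open subgroup of the real points of a Zariski-connected
linear algebraic group over $\R$. It acts algebraically on $\R^N$ by affine maps,
and the view is $\theta x$.
\end{assumption}

Examples are $\GL_n=\GL_n(\R)$, $\mathrm{SO}(p,q)$, translation groups, and their
algebraic products and semidirect products. The indistinguishability classes are
the orbits of $G$. We fix one orbit $\mathcal X$. It is a semialgebraic manifold,
and $\theta\mapsto\theta x$ is a submersion onto it.

Let $P$ be the intersection of $G$ with a minimal parabolic $\R$-subgroup. We use
three standard facts; see \cite{BT,Knapp,Pat,vdD}.

(F1) $P$ is a compact extension of a solvable group, hence amenable. By Reiter's
condition there are probability measures $\lambda_k$ on $P$ whose right translates
satisfy $\|\lambda_k\rho-\lambda_k\|\to0$ for every $\rho\in P$.

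(F2) The flag manifold $\mathcal F=P\backslash G$ is compact, connected and
semialgebraic. Let $D$ be its dimension. There are $t\in G$ and a closed
semialgebraic set $Z\subset\mathcal F$, empty or of dimension less than $D$, such
that $\xi t^k$ tends to the coset $P$ uniformly for $\xi$ in compact subsets of
$\mathcal F\setminus Z$. The set $Z$ is the complement of the open Bruhat cell.

(F3) There is a semialgebraic map $\rep:\mathcal X\to\mathcal X$ that selects one
point from each $P$-orbit.

For $G=\GL_n$, the group $P$ consists of the lower triangular matrices, $Z$ is
where a leading principal minor vanishes, and $t=\mathrm{diag}(2^n,\dots,2)$.

The union of the open $P$-orbits in $\mathcal X$ is the set on which the
infinitesimal action of $P$ spans the tangent space. This set is semialgebraic, so
it has finitely many components, and there are finitely many open orbits.

\begin{definition}
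Let $m$ be the number of open $P$-orbits in $\mathcal X$ if their union is dense,
and let $m=\infty$ otherwise.
\end{definition}

An adversary can always compute $\rep(\theta x)$. The next lemma says that the
designer can hide everything else. We write $\mu x$ for the law of $\theta x$ when
$\theta\sim\mu$.

\begin{lemma}\label{lem:red}
Let $g\sim\mu_0$ have a density with respect to Haar measure on $G$, and let
$\rho\sim\lambda_k$ be independent of $g$. As $k\to\infty$, the distance between the
laws of $\rho gx$ and $\rho\,\rep(gx)$ tends to zero, uniformly for $x$ in compact
subsets of $\mathcal X$.
\end{lemma}

\pf Put $f_k(y)=\|\lambda_ky-\lambda_k\rep(y)\|$. Since $y=\rho_0\rep(y)$ for some
$\rho_0\in P$, we have $f_k(y)\le\|\lambda_k\rho_0-\lambda_k\|\to0$. The distance in
question is at most $e_k(x)=\int f_k\,d(\mu_0x)$, which tends to zero by dominated
convergence. Also $|e_k(x)-e_k(x')|\le\|\mu_0x-\mu_0x'\|$. If $x'$ is near $x$, then
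$x'=g_0x$ with $g_0$ near the identity, and translation is continuous in $L^1(G)$.
Thus the $e_k$ are equicontinuous, and the convergence is uniform on compact sets.
\done

\begin{theorem}\label{th:group}
Under Assumptions~\ref{as:key} and~\ref{as:group},
\[
\mathcal L(\mathcal X)=\log m .
\]
More precisely:
\begin{enumerate}
\item Let $m<\infty$, let $S\subset\mathcal X$ be compact, and let $\delta>0$. There
are a key distribution and $m$ fixed probability measures such that, for every
$x\in S$, the view law is within $\delta$ of a mixture of these measures.
\item For every finite $r\le m$ and every $n$, there are inputs
$x_{ij}\in\mathcal X$, $i\le n$, $j\le r$, and a Borel decoder with the following
property. For every key $\theta$, all but at most $D$ indices $i$ are such that
the decoder maps $\theta x_{ij}$ to $j$ for all $j$.
\item If $m=\infty$, then for every $n$ there are $n$ distinct inputs in
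$\mathcal X$ and a Borel decoder that, for every key, recovers all but at most $D$
of them exactly.
\end{enumerate}
\end{theorem}

\pf \emph{Upper bound.} If $m<\infty$, the complement of the open orbits is
semialgebraic with empty interior, so it has measure zero. With $g$ as in
Lemma~\ref{lem:red}, the point $gx$ lies almost surely in an open orbit. Hence
$\rep(gx)$ takes one of $m$ values $y_1,\dots,y_m$ that do not depend on $x$. For
large $k$, the key $\rho g$ proves the first assertion with the measures
$\lambda_ky_j$. A mixture of $m$ fixed measures conveys at most $\log m$ bits, so
(\ref{eq:cont}) gives $\mathcal L(\mathcal X)\le\log m$.

\emph{Step 1: invariant open sets.} We claim that for every finite $r\le m$ there
are disjoint nonempty $P$-invariant open sets $U_1,\dots,U_r\subset\mathcal X$. If
$m<\infty$, take open orbits. If $m=\infty$, some nonempty invariant open set $W$
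contains no open orbit. It suffices to show that every such $W$ contains two
disjoint nonempty invariant open sets, since we can then iterate.

Suppose that it does not. For every member $O$ of a countable base of $W$, the
invariant open set $PO$ is then dense in $W$. By Baire's theorem some point $y$
lies in all the sets $PO$, so the orbit $Py$ is dense in $W$. A semialgebraic set
that is dense in a nonempty open set has an interior point. Thus $Py$ is open, a
contradiction.

\emph{Step 2: general position.} We choose $g_1,\dots,g_n\in G$ so that no point of
$\mathcal F$ lies in more than $D$ of the sets $Zg_i$. For a fixed $\xi$, the set
$\{g:\xi\in Zg\}$ has codimension at least one in $G$. Therefore the semialgebraic
set
\[
\{(\xi,g_1,\dots,g_{D+1}):\ \xi\in Zg_i\ \text{for all }i\}
\]
has dimension at most $D+(D+1)(\dim G-1)$, which is less than $\dim G^{D+1}$. Its
projection to $G^{D+1}$ has measure zero, so almost every $n$-tuple works.

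By compactness, the same property holds with $Z$ replaced by a small closed
neighborhood $Z'$. We take $Z'$ so small that some point $P\theta^*$ lies outside
all the sets $Z'g_i$.

\emph{Step 3: the decoder.} Pick $y_j\in U_j$. The set
\[
\Omega=\{P\theta:\ \theta y_j\in U_j\ \text{for all }j\le r\}
\]
is well defined because the $U_j$ are invariant, and it is an open neighborhood of
the coset $P$. By (F2), there is $k$ with
$(\mathcal F\setminus Z')t^k\subset\Omega$. Define
\[
x_{ij}=g_i^{-1}t^ky_j ,
\]
and let the decoder output $j$ when the view lies in $U_j$.

Fix any key $\theta$. For all but at most $D$ indices $i$ we have
$P\theta\notin Z'g_i$. For these indices $P\theta g_i^{-1}t^k\in\Omega$, that is,
$\theta x_{ij}\in U_j$ for all $j$. This proves the second assertion.

The key $\theta^*$ sends every $x_{ij}$ into $U_j$, so inputs with different labels
$j$ are distinct. Taking $r=n$ and the inputs $x_{ii}$ proves the third assertion.

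Finally, draw $(i,j)$ uniformly, with $n>2D$. Under every key distribution the
decoder finds $j$ with error probability at most $D/n$. Fano's inequality gives
\[
I(x;\theta x)\ge(1-D/n)\log r-h(D/n).
\]
Letting $n\to\infty$ shows that $\mathcal L(\mathcal X)\ge\log r$ for every finite
$r\le m$. \done

\begin{corollary}
A group as in Assumption~\ref{as:group} has zero inherent leakage on every orbit of
every such action if and only if it is amenable. If $G\subseteq\GL_N$ is not
amenable, then masking $N$ linearly independent vectors with the same key has
infinite inherent leakage.
\end{corollary}

\pf If $G$ is amenable, use Reiter measures of $G$ itself as key distributions. If
it is not, then $P\ne G$. Since $\mathcal F$ is connected, $\dim P<\dim G$. The
action on bases of $\R^N$ is free, so none of its $P$-orbits is open in a
$G$-orbit. \done

\begin{remark}
The decoder works key by key, so it also defeats every protocol whose keys form a
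subset of $G$. Assumption~\ref{as:key} is essential, however. A single party that
knows all the data, such as the client in \cite{ST}, may choose the key after
seeing them and send a canonical representative of the orbit. Nodes that hold
separate parts of the data do not have this option.
\end{remark}

\subsection{Vector States with Shared Weights}

Let the states be row vectors in $\R^d$, with $1\le d\le M-1$. Run (\ref{eq:cons})
for $k_0$ steps with secret real scalar weights, subject only to each step being
invertible. Then continue with public positive weights. The eavesdropper misses
the secret phase entirely and sees all states from time $k_0$ on.

The average is conserved and becomes public, so we fix it. Choose an orthonormal
basis of $\mathbf 1^\perp\subset\R^M$. The remaining data form the
\emph{disagreement matrix} $X\in\R^{(M-1)\times d}$. The view is equivalent to
$\theta X$, where $\theta\in\GL_{M-1}$ is the product of the secret steps restricted
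to $\mathbf 1^\perp$. The next lemma is a variant, for symmetric weights, of the
reachability result in \cite{CE}.

\begin{lemma}\label{lem:gen}
If $k_0$ exceeds a bound depending only on the graph, then every
$\theta\in\GL_{M-1}$ arises in this way, from weights that are Borel functions of
$\theta$.
\end{lemma}

\pf A step using only the edge $\{i,j\}$ is $I-c\,b_{ij}b_{ij}^T$, where
$b_{ij}=e_i-e_j$. It scales $b_{ij}$ by $1-2c$ and fixes its orthogonal complement.
For $c\ne1/2$ these steps form a group, and $c=1$ exchanges $i$ and $j$.

The group $\Gamma$ generated over all edges contains every permutation, and hence
contains these steps for all pairs $i,j$. The matrices $b_{ij}b_{ij}^T$ span the
symmetric operators on $\mathbf 1^\perp$, whose commutators span the skew-symmetric
ones. Thus $\Gamma$ contains the identity component of $\GL_{M-1}$. An exchange has
determinant $-1$, so $\Gamma=\GL_{M-1}$.

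The scalings of any one coordinate are conjugate, by a fixed element of $\Gamma$,
to the steps on one edge. Conjugating the fixed matrix $I+e_ie_j^T$ by such
scalings gives $I+s\,e_ie_j^T$ for all $s\neq0$. Every elementary matrix therefore
needs a bounded number of steps. Gaussian elimination finishes the proof. \done

Take $k_0$ as in Lemma~\ref{lem:gen}. Then all matrices $X$ of rank $d$ are
indistinguishable; call this class $\mathcal X$. For $\kappa\ge1$, let
$S_\kappa\subset\mathcal X$ consist of the matrices with all singular values in
$[1,\kappa]$. We call a key distribution \emph{$(\epsilon,\delta)$-private} if
\begin{equation}\label{eq:dp}
\Pr[\theta X'\in E]\le e^\epsilon\Pr[\theta X\in E]+\delta
\end{equation}
for all $X,X'\in S_\kappa$ and all Borel sets $E$. The weights may be correlated
across edges and steps.

\begin{theorem}\label{th:vector}
For this protocol, $\mathcal L(\mathcal X)=0$ if $d=1$, and
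$\mathcal L(\mathcal X)=\infty$ if $d\ge2$. Furthermore, put
\[
\epsilon^*=2\lfloor d^2/4\rfloor\ln\kappa .
\]
For every $\delta>0$, some key distribution is $(\epsilon^*,\delta)$-private. For
every $0\le\epsilon<\epsilon^*$ there is $\delta>0$, depending only on $d$, $\kappa$
and $\epsilon$, such that no key distribution is $(\epsilon,\delta)$-private.
\end{theorem}

\pf Consider the dense open set of matrices $Y$ whose first $d$ rows are
independent. Let $\phi(Y)$ be the flag in $\R^d$ whose $i$th subspace is spanned by
the first $i$ rows. Lower triangular row operations preserve $\phi$ and can clear
the rows after the $d$th. The $P$-orbits in this set are therefore exactly the
fibers of $\phi$. For $d=1$ there is one fiber, so $m=1$. For $d\ge2$ no fiber is
open, so $m=\infty$. Theorem~\ref{th:group} gives the first assertion.

Let $\nu$ be the rotation-invariant probability measure on flags in $\R^d$. For a
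positive definite $\Sigma$, let $\nu_\Sigma$ be its image under right multiplication
by $\Sigma^{1/2}$. We first compare these measures.

Let $T\in\GL_d$ have singular values $\sigma_1\ge\dots\ge\sigma_d$. Represent a flag
by an orthogonal matrix $O$, and write $OT=\Lambda O'$ with $\Lambda$ lower
triangular with positive diagonal and $O'$ orthogonal. The derivative of the
action of $T$ at this flag is conjugation by $\Lambda$ on matrices modulo lower
triangular ones. Its Jacobian is
\[
\prod_{i<j}\frac{\Lambda_{jj}}{\Lambda_{ii}}
=|\det T|^{d-1}\prod_{i=1}^{d-1}J_i^{-2},
\]
where $J_i=\Lambda_{11}\cdots\Lambda_{ii}$ is the volume expansion of $T$ on the
$i$th subspace. Each $J_i$ lies between the products of the $i$ smallest and the
$i$ largest singular values. The lower bounds are attained simultaneously by a
flag of singular vectors, and so are the upper bounds. The extreme values of the
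Jacobian are thus $\Pi$ and $1/\Pi$, where $\Pi=\prod_{i<j}\sigma_i/\sigma_j$.

Apply this to $T=(\Sigma')^{1/2}\Sigma^{-1/2}$. The density
$d\nu_{\Sigma'}/d\nu_\Sigma$ is continuous and has maximum $\Pi$. If the eigenvalues
of $\Sigma$ and $\Sigma'$ lie in $[1,\kappa^2]$, then
$\sigma_i\in[1/\kappa,\kappa]$, and
\begin{equation}\label{eq:Pi}
\ln\Pi=\sum_{i=1}^d(d+1-2i)\ln\sigma_i\le\epsilon^* .
\end{equation}
With $r=\lfloor d/2\rfloor$, equality holds for
\begin{equation}\label{eq:ext}
\Sigma=\mathrm{diag}(I_r,\kappa^2I_{d-r}),\quad
\Sigma'=\mathrm{diag}(\kappa^2I_r,I_{d-r}).
\end{equation}

For achievability, let $g$ have independent standard Gaussian entries. The rows of
$gX$ are independent Gaussian vectors with covariance $\Sigma=X^TX$, so $\phi(gX)$
has law $\nu_\Sigma$. By (\ref{eq:Pi}), this flag is $(\epsilon^*,0)$-private. Use
the key $\rho g$ of Lemma~\ref{lem:red}, realized through Lemma~\ref{lem:gen}. For
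any $\delta'>0$ and large $k$, the view is within $\delta'$ of a fixed randomized
function of the flag, uniformly on $S_\kappa$. Hence (\ref{eq:dp}) holds with
$\epsilon^*$ and $\delta=(1+e^{\epsilon^*})\delta'$.

For the converse, let $U$ be a uniformly random $(M-1)\times d$ matrix with
orthonormal columns. For every fixed $\theta$, the first $d$ rows of $\theta U$ are
almost surely independent, and their law is invariant under right rotations. So
$\phi(\theta U\Sigma^{1/2})$ has law $\nu_\Sigma$, \emph{whatever the key}. Average
(\ref{eq:dp}) over $X=U\Sigma^{1/2}$ and $X'=U(\Sigma')^{1/2}$, with $\Sigma,\Sigma'$
from (\ref{eq:ext}). This gives
\[
\nu_{\Sigma'}(E)\le e^\epsilon\nu_\Sigma(E)+\delta
\]
for every Borel set $E$ of flags. Take the nonempty open set on which
$d\nu_{\Sigma'}/d\nu_\Sigma>e^\epsilon$. The inequality then fails for all
sufficiently small $\delta$. \done

\begin{remark}
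The level $\epsilon^*$ is not lowered by more nodes, more edges, larger weights or
a longer secret phase. If instead each coordinate has its own weights, the
protocol is single-use. Theorem~\ref{th:single} then gives zero leakage beyond the
average, for inputs in which neighbors differ in every coordinate. Independent
weights are what \cite{Wang} prescribes for vector states. For the present
protocol they are unnecessary for indistinguishability, yet sharing them destroys
statistical privacy.
\end{remark}

\section{Examples and Comparison with Existing Results}\label{sec:ex}

We first give an explicit attack. Take $M=3$, $d=2$ and $n\ge3$. Let
$L_1,\dots,L_n$ be equally spaced lines through the origin of the plane. Let $X_j$
be the symmetric matrix that stretches $L_j$ by a factor $\kappa>\cot^2(\pi/2n)$
and fixes $L_j^\perp$. These $n$ inputs are indistinguishable. The eavesdropper
subtracts the average from $x_1[k_0]$ and reports the line nearest to the result.

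The result is $wX_j$, where the row vector $w\neq0$ depends only on the key. If $w$
makes an angle $\psi$ with $L_j$, then $wX_j$ makes the angle
$\arctan(\tan\psi/\kappa)$ with it. This is less than $\pi/2n$ whenever
$\psi\le\pi/2-\pi/2n$. An error thus requires $w$ to be at an angle less than
$\pi/2n$ from $L_j^\perp$, which holds for at most one $j$. With $\kappa=4$, the
eavesdropper is right on two of three inputs for every choice of weights. With
$\kappa=40$, it is right on nine of ten. Unlike the failure in \cite{HDSS}, this
one occurs although every input can produce every view.

Theorem~\ref{th:group} also evaluates common masks outside consensus.

\emph{Quadratic forms.} A secret change of variables maps a nonsingular symmetric
$n\times n$ matrix $Q$ to $\theta Q\theta^T$. The class $\mathcal X$ is fixed by the
number $n_+$ of positive eigenvalues. If its leading principal minors are nonzero,
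then $Q=\Lambda\,\mathrm{diag}(\pm1)\Lambda^T$ with $\Lambda$ lower triangular, and
the minors determine the signs. The open orbits correspond to these sign patterns,
so
\[
\mathcal L(\mathcal X)=\log\binom{n}{n_+}.
\]
Positive definite costs can be hidden completely, whereas nonsingular indefinite
ones cannot. The case $n_+=1$ shows that every positive integer occurs as $m$.

\emph{System matrices.} Secret state coordinates map $A$ to $\theta A\theta^{-1}$.
If $A$ has $n$ distinct eigenvalues, its class has dimension $n^2-n$. The $P$-orbits
have dimension at most $n(n+1)/2-1$, because scalars act trivially. For $n\ge3$ the
inherent leakage beyond the spectrum is therefore infinite.

\emph{Two-sided masks.} For $n\times d$ matrices of rank $d\ge2$, the mask
$X\mapsto\theta_1X$ has infinite inherent leakage, as in Theorem~\ref{th:vector}.
The mask $X\mapsto\theta_1X\theta_2^T$, with $\theta_2\in\GL_d$, has the same
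indistinguishability class. By the LU factorization it has one dense open
$P$-orbit, so its inherent leakage is zero. Hence no measure of privacy that
depends only on the set of candidate inputs, such as its diameter \cite{GWN} or
its dimension \cite{ST}, can determine the statistical leakage.

\section{Conclusions}

We determined when indistinguishability yields statistical privacy for two classes
of mechanisms with data-independent keys. It does so for single-use linear
protocols on regular inputs, including state decomposition. For masking by a
Zariski-connected real algebraic group, the inherent leakage is exactly $\log m$,
and it is infinite for consensus with shared weights on vector states. Protocols
that reuse weights without forming a group are not classified here, and the
effect of finite precision remains open.

\end{document}
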